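# A Direct Proof of Learnability for Path Queries on Graph Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bonifati, Ciucanu, and Lemay showed that path queries with at most $n$ states are *learnable with abstain in polynomial time and data*, by an algorithm that extracts paths of length at most $2n+1$ from the positive nodes and then merges states. Their proof designs a graph on which the algorithm imitates the word learner RPNI, and then invokes the identification theorem for RPNI. We give a short, self-contained proof of the same theorem that needs neither step. The negative example is just the automaton of the goal query, completed and with its final states deleted. It covers every word that a negative node could ever cover, so no negative words have to be chosen. The merging loop is then handled by one invariant: two words are merged only if they reach the same state of the goal automaton.

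## 1. INTRODUCTION

A *path query* is a regular expression that is evaluated on an edge-labeled graph and returns the nodes at which a matching path starts. Bonifati, Ciucanu, and Lemay [2] proposed an algorithm, called *learner*, that infers such a query from nodes marked as wanted or unwanted. Their main theorem [2, Theorem 3.5] says that every goal query has a small *characteristic sample*: a set of marked nodes that forces *learner* to return the query, whatever correct marks are added later.

As a running example, we borrow their query $q_0=(a\cdot b)^*\cdot c$. Consider the following graph, where $\nu_1$ and $\nu_2$ are positive examples and $s_0$ is a negative one.

$$\nu_1\xrightarrow{c}\bullet\qquad\qquad \nu_2\xrightarrow{a}\bullet\xrightarrow{b}\bullet\xrightarrow{c}\bullet$$

$$s_0\xrightarrow{a}s_1\qquad s_1\xrightarrow{b}s_0\qquad s_0\xrightarrow{b}\bot\qquad s_1\xrightarrow{a,c}\bot\qquad \bot\xrightarrow{a,b,c}\bot$$

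*Figure 1: A characteristic graph for $q_0$.*

The second row is the complete automaton of $q_0$ without its final state. Hence, the words readable from $s_0$ are exactly those with no prefix in the language of $q_0$. A correctly marked negative node can read no other words, so further negative examples have no effect on the algorithm. Moreover, the shortest word that tells a positive node apart from $s_0$ automatically belongs to the language of $q_0$.

We turn this observation into a full proof. Our contributions are the following:

- We obtain the negative example by deleting states from the goal automaton. This replaces the negative word sample of [2] and the two covering conditions imposed there on negative nodes, and it handles all extensions of the sample at once.
- We analyze the merging loop directly. The invariant is a single inclusion between two equivalence relations, and no result from grammatical inference is used.
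- We give explicit bounds. For a query with $m$ states over an alphabet $\Sigma$, at most one negative and $(|\Sigma|+1)m^2$ positive examples suffice, with paths of length at most $2m-1$.

**Organization.** Section 2 fixes the notation. Section 3 recalls the learning model and the algorithm, and proves the theorem. Section 4 concludes. The appendix proves a textbook bound on separating words and a side remark on the order of merges.

### Related work

The closest work is the original proof [2]. It takes the positive and negative words that RPNI [8] needs for the goal language, and asks for a graph satisfying three conditions so that *learner* sees these words. The correctness of the merges, the size of the sample, and the length of its words are all imported from [8]. We keep from [2] the routine arguments for running time and soundness, and the layout with one positive node per word and a single negative node.

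Our positive words are the classical ones: an access word, an optional letter, and a separating suffix. They go back to Gold [6] and to Oncina and García [8], to whom the idea of following the merges in canonical order is also due. Viewing merged automata as quotients of the prefix tree is standard [5]. Automata describing infinitely many counterexamples have been used as background knowledge for state merging [3]. Here such an automaton is part of the database, and its purpose is to shorten the proof.

Bohn and Löding [1] give a uniform completeness argument for learners that insert transitions one at a time. Applying it to *learner* would require a further simulation argument as well as a characteristic graph. Finally, the influence of the merge order on characteristic samples is studied in [4].

## 2. GRAPH DATABASES AND QUERIES

We follow the conventions of [2].

**Words.** Let $\Sigma$ be a finite ordered alphabet. The *canonical order* $\leqslant$ compares words first by length and then lexicographically. We write $\mathit{Pref}(L)$ for the set of prefixes of words of $L$. A language is *prefix-free* if none of its words is a proper prefix of another.

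**Graphs and paths.** A *graph* $G$ is finite and directed, with edges labeled by $\Sigma$. The set $\mathit{paths}_G(\nu)$ consists of the words spelled by walks from the node $\nu$. It contains $\varepsilon$ and is closed under prefixes. For a set of nodes, $\mathit{paths}_G$ denotes the union.

**Path queries.** A *query* $q$ is given by a nonempty regular language $L(q)$, and it *selects* $\nu$ if $L(q)\cap \mathit{paths}_G(\nu)\neq\varnothing$. Discarding the words that have a proper prefix in $L(q)$ does not change the selected nodes, so, as in [2], goal queries are prefix-free.

**Automata.** A query is represented by its *canonical DFA*, the minimal deterministic automaton with a partial transition function. Every state of this DFA lies on an accepting run. The *size* of the query is the number of states, and $\mathrm{PQ}^{\leqslant n}$ is the class of queries of size at most $n$. A word *separates* two states if it is accepted from exactly one of them. We use the following classical bound, reproved in the appendix.

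**Lemma 2.1 (Moore [7])** *In a canonical DFA with $m$ states, any two distinct states are separated by a word of length at most $m-1$.*

## 3. LEARNING FROM EXAMPLES

We recall the model (Section 3.1) and the algorithm (Section 3.2) of [2], and then give the new proof (Section 3.3).

### 3.1 Learning framework

A *sample* $S$ on a graph consists of a set $S_+$ of positive nodes and a set $S_-$ of negative nodes. A query is *consistent* with $S$ if it selects every node of $S_+$ and no node of $S_-$.

**Definition 3.1 ([2])** *An algorithm* learns a class $\mathcal Q$ with abstain in polynomial time and data *if it runs in polynomial time and has two properties.*

1. **Soundness with abstain.** *On any input $(G,S)$, it either outputs a query of $\mathcal Q$ consistent with $S$, or abstains by outputting null.*
2. **Completeness.** *Each $q\in\mathcal Q$ has a graph $G$ and a sample $CS$ on $G$, of size polynomial in that of $q$, such that the output on $(G,S)$ is $q$ whenever $CS\subseteq S$ and $q$ is consistent with $S$.*

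### 3.2 Learning algorithm

The *smallest consistent path* (SCP) of a positive node $\nu$ is the least word of $\mathit{paths}_G(\nu)\setminus \mathit{paths}_G(S_-)$, if there is one.

**Algorithm 1** $\mathit{learner}(G,S)$ with parameter $k$, from [2].

1. Let $P$ be the set of SCPs of positive nodes that have length at most $k$.
2. Let $A$ be the prefix tree acceptor of $P$.
3. While merging some two states of $A$ gives a DFA that accepts no word of $\mathit{paths}_G(S_-)$, perform such a merge.
4. If $A$ selects every positive node, return its query. Otherwise, return *null*.

In [2], the merges are modeled on those of RPNI and are not spelled out in the pseudocode. We make the operation and its order explicit.

**Merging states.** Let $T=\mathit{Pref}(P)\cup\{\varepsilon\}$. A *congruence* is an equivalence relation $\sim$ on $T$ such that $u\sim v$ implies $ua\sim va$ whenever $a\in\Sigma$ and $ua,va\in T$. It defines a DFA $T/{\sim}$ whose states are the classes. The initial state is $[\varepsilon]$, the transitions are $[u]\xrightarrow{a}[ua]$ for $ua\in T$, and the final states are the classes that meet $P$. Enlarging the congruence can only enlarge the accepted language.

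The prefix tree acceptor is the quotient of $T$ by equality. To *merge* $[u]$ and $[v]$ is to replace $\sim$ by the least congruence containing $\sim$ and $(u,v)$. This identifies the two states, along with whatever else determinism requires.

**Choosing the merge.** Call a pair $u<v$ of words of $T$ *mergeable* if $u\not\sim v$ and merging their classes passes the test of step 3. The algorithm takes a mergeable pair whose larger word $v$ is least, with ties broken arbitrarily. RPNI's scan of $T$ in canonical order follows this rule, because a rejected merge stays rejected as the congruence grows. Some convention on the order is necessary for the theorem to hold (Proposition 3.4).

### 3.3 Learnability results

Fix a goal query $q$ with language $L$ and canonical DFA $M$ of size $m$. For $u,v\in \mathit{Pref}(L)$, write $u\equiv v$ if they lead to the same state of $M$, and let $r(u)$ be the least word that leads to the same state as $u$. Let $R$ be the set of these $m$ representatives, and put

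$$X=(R\cup R\Sigma)\cap \mathit{Pref}(L),\qquad N=\{w\in\Sigma^*\mid \text{no prefix of } w \text{ is in } L\}.$$

Then $\varepsilon\in X$ and $|X|\leqslant(|\Sigma|+1)m$. The run of a representative repeats no state, so the words of $X$ have length at most $m$. We first choose the positive words.

**Lemma 3.2** *There is a set $W\subseteq L$ of at most $m|X|$ words, each of length at most $2m-1$, such that:*

1. $X\subseteq \mathit{Pref}(W)$;
2. *for all $x,y\in X$ with $x\not\equiv y$, there is a word $z$ such that one of $xz,yz$ is in $W$ and the other is in $N$.*

PROOF. For each unordered pair of distinct states of $M$, fix a shortest separating word. For each $x\in X$, put into $W$ one shortest word of $L$ with prefix $x$. Also put into $W$ every $xz\in L$ where $z$ is the word fixed for the state of $x$ and some other state. This gives (1), and the bounds follow from Lemma 2.1.

For (2), take the word $z$ fixed for the states of $x$ and $y$, say with $xz\in L$ and $yz\notin L$. Then $xz\in W$. Suppose that $yz$ has a prefix in $L$. Since $y\in\mathit{Pref}(L)$ and $L$ is prefix-free, this prefix is not shorter than $y$. So it is $yz'$ for a proper prefix $z'$ of $z$. The word $z'$ is too short to separate the two states, hence $xz'\in L$. This contradicts prefix-freeness, as $xz\in L$. Thus $yz\in N$. □

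**Theorem 3.3 ([2, Theorem 3.5])** *For every $n$, the algorithm learner with $k=2n+1$ learns $\mathrm{PQ}^{\leqslant n}$ with abstain in polynomial time and data.*

PROOF. **Time and soundness.** Since $k$ is fixed, step 1 examines polynomially many words, and $|T|\leqslant 1+k|S_+|$. There are fewer than $|T|$ merges, each found among at most $|T|^2$ pairs. Computing a merge takes polynomial time, and each test in steps 3 and 4 is a reachability test in the product of a DFA with $G$. The automaton $A$ accepts no word of $\mathit{paths}_G(S_-)$ initially, step 3 preserves this, and step 4 checks the positive nodes. So every returned query is consistent with $S$.¹

**The characteristic sample.** Let $q$ be as above, with $m\leqslant n$. The graph $G$ is the disjoint union of the following parts.

- Complete $M$ with a rejecting sink and delete the final states. The initial state is the negative example. Its paths are the words whose run avoids the final states, that is, the words of $N$. (If $L=\{\varepsilon\}$, the initial state is deleted. Then $N=\varnothing$ and we take no negative example.)
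- For each $w\in W$, take a directed chain spelling $w$. Its first node is a positive example.

Let $S$ be any extension of this sample with which $q$ is consistent. We claim that

$$\mathit{paths}_G(S_-)=N\qquad\text{and}\qquad W\subseteq P\subseteq L.$$

A node that $q$ does not select has all its paths in $N$, which gives the equality. Consequently, every SCP has a prefix in $L$. That prefix is a path of the same node and lies outside $N$, so by minimality it is the SCP itself. Thus $P\subseteq L$. Finally, the only path outside $N$ from the first node of the chain for $w$ is $w$, and $|w|\leqslant k$. Thus $W\subseteq P$.

It follows that $X\subseteq T\subseteq \mathit{Pref}(L)$, and from now on we regard $\equiv$ as a congruence on $T$. The quotient $T/{\equiv}$ is $M$. Indeed, the words of $X$ use every state and every transition of $M$, and the final states agree because $T\cap L=P$ by prefix-freeness. We also have:

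$(*)$ *A congruence that passes the test of step 3 relates no two words $x,y\in X$ with $x\not\equiv y$.*

Otherwise, $x$ and $y$ would lead to the same state of its quotient. With $z$ from Lemma 3.2, the quotient accepts whichever of $xz,yz$ lies in $W$, so it would also accept the one that lies in $N$.

**The merges.** We show that the current congruence $\sim$ is always contained in $\equiv$, and that the loop continues until the two coincide. The inclusion holds initially. Suppose that it holds and is strict. Then there is a least word $w\in T$ with $w\not\sim r(w)$.

The pair $r(w)<w$ is mergeable: the resulting congruence is contained in $\equiv$, so its quotient accepts only words of $L$, and none of these is in $N$. Hence, the algorithm merges some pair $u<v$ with $v\leqslant w$.

Every word of $T$ up to and including $w$ is related by $\sim$ to a word of $X$. This is clear for $\varepsilon$. For a word $ta\leqslant w$ with $a\in\Sigma$, we have $t<w$, so $t\sim r(t)$. Since $ta\in\mathit{Pref}(L)$, also $r(t)a\in\mathit{Pref}(L)$. Therefore $r(t)a\in X\subseteq T$ and $ta\sim r(t)a$.

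In particular, $u\sim x$ and $v\sim y$ for some $x,y\in X$. The merge relates $x$ and $y$, so $(*)$ gives $u\equiv x\equiv y\equiv v$. The new congruence is therefore still contained in $\equiv$.

Each merge lowers the number of classes, so $\sim$ eventually equals $\equiv$. At that point $A=M$ and every class contains a word of $R\subseteq X$, so by $(*)$ the loop stops. Since $q$ is consistent with $S$, step 4 returns $q$. □

¹ As in [2], Algorithm 1 does not check the size of its output. To keep the output inside $\mathrm{PQ}^{\leqslant n}$ on arbitrary samples, step 4 can delete the transitions leaving final states, minimize, and abstain if the result is not in the class. This takes polynomial time and leaves $M$ unchanged, so the proof applies with or without the check.

For the running example, $R=\{\varepsilon,a,c\}$, $X=\{\varepsilon,a,c,ab\}$, and $W=\{c,abc\}$, which gives the graph of Figure 1. The least word not related to its representative is $ab$. Merging it with $\varepsilon$ also identifies $abc$ with $c$, and the result is the canonical DFA of $q_0$.

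We close the section with three observations.

First, the bounds are polynomial in the size $m$ of the goal query and do not depend on $n$. The sample has at most $(|\Sigma|+1)m^2+1$ examples, the whole graph has $O(|\Sigma|m^3)$ nodes and edges, and any $k\geqslant 2m-1$ suffices.

Second, the proof uses nothing about the additional examples except that they agree with $q$. The sample therefore remains characteristic in the disjoint union of $G$ with any other graph.

Third, fixing a merge order does not weaken the theorem of [2], since completeness fails if step 3 may choose its merges arbitrarily.

**Proposition 3.4** *Let $q=c\cdot a^*\cdot b+d\cdot b$. For no graph, sample, and value of $k$ does Algorithm 1 return a query equivalent to $q$ under every order of merges.*

## 4. CONCLUSIONS AND FUTURE WORK

We have proved the learnability theorem of Bonifati, Ciucanu, and Lemay, for their algorithm and their value of $k$, without a reduction to learning from words. One node obtained from the goal automaton supplies all possible negative information, and one invariant controls the merges.

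As in [2], the characteristic graph is built from the goal query. A natural next step is to bound the number of examples needed when the database is given in advance.

## APPENDIX

## A. OMITTED PROOFS

### Section 2

PROOF OF LEMMA 2.1. Complete the DFA with a rejecting sink, so that it has $m+1$ states. Let $E_i$ relate two states if no word of length at most $i$ separates them. Two states are related by $E_{i+1}$ exactly when they are related by $E_i$ and so are their successors under each letter. Hence, the sequence $E_0,E_1,\ldots$ refines strictly until it becomes constant. Since $E_0$ has two classes and no $E_i$ has more than $m+1$, the sequence is constant from $E_{m-1}$ on. By minimality, two distinct states are separated by some word, and thus by one of length at most $m-1$. □

### Section 3

PROOF OF PROPOSITION 3.4. Let $L=L(q)$, and suppose that every order ends with a DFA $A$ that selects the same nodes as $q$ on all graphs. Evaluating both on chains, and using that $L$ is prefix-free, gives $L\subseteq L(A)\subseteq L\Sigma^*$.

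Since $P\subseteq L(A)$, each word of $P$ has a prefix in $L$. This prefix is accepted by $A$, so it is not in $\mathit{paths}_G(S_-)$, and the minimality of SCPs gives $P\subseteq L$. Since $A$ has transitions labeled $c$ and $d$, the set $P$ contains $db$ and some word $ca^ib$. Take $i$ maximal.

In the prefix tree acceptor, each of the states $d$ and $ca^i$ has a single outgoing transition, labeled $b$ and leading to a final leaf. Merging these two states does not change the accepted language, so it is an allowed first merge. In the DFA that ends such a run, $d$ and $ca^i$ lead to the same state. This DFA accepts $ca^{i+1}b\in L$, and therefore also $dab\notin L\Sigma^*$, a contradiction. □
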